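# Sharp bounds on the convergence rates inherited by a first-order inexact primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how much of the speed of the exact primal-dual algorithm (PDA) on a given convex-concave saddle point problem is kept by the inexact algorithm (I-PDA) of Jiang, Wu, Cai and Zhang, which tolerates a relative error $\eta<1$. Iterations are counted uniformly over a ball of starting points around a solution, and no calmness condition is assumed. We show that I-PDA comes within distance $\epsilon$ of the solution set in $\mathcal O(\log(1/\epsilon))$ times the number of iterations that PDA needs for $\epsilon/2$. Polynomial rates are kept without loss, and no admissible errors improve their order. Linear rates are not kept. Among problems on which PDA needs at most $A\log_2(2/\epsilon)$ iterations for every $\epsilon$, the worst case of unrelaxed I-PDA is $\Theta(A\log^2(1/\epsilon)/\log(1/\eta))$, for $\eta\le1/2$, large $A$ and small $\epsilon/\eta$. This order is attained by polyhedral problems of growing dimension. Finally, for prescribed step sizes, we construct problems with scalar variables on which PDA converges Q-linearly from every starting point, while admissible errors make unrelaxed I-PDA arbitrarily slow along a subsequence for every $\eta>0$.

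**Keywords** Saddle point problems · First-order primal-dual algorithm · Relative error · Lower bounds · Linear convergence · Calmness

**Mathematics subject classification (2010)** 90C25 · 90C47 · 65K15

## 1 Introduction

This paper compares exact and inexact primal-dual algorithms for the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x)+\langle Kx,y\rangle-g(y). \tag{1}$$

Here $\mathcal X$ and $\mathcal Y$ are Euclidean spaces, $K$ is linear with norm $L$, and $f$ and $g$ are proper, closed and convex. We assume that a saddle point exists. The primal-dual algorithm (PDA) of Chambolle and Pock [3] is

$$x^{k+1}=\mathrm{prox}_{\tau f}(x^k-\tau K^*y^k),\qquad y^{k+1}=\mathrm{prox}_{\sigma g}\big(y^k+\sigma K(2x^{k+1}-x^k)\big), \tag{2}$$

where $\tau\sigma L^2<1$. He and Yuan [5] identified it as a proximal point method in a suitable metric.

Proximal maps often have to be approximated. Summable errors go back to Rockafellar [14] and were analyzed for PDA by Rasch and Chambolle [13]. Solodov and Svaiter [15] showed that a fixed relative tolerance suffices if a projection step is added. Jiang, Wu, Cai and Zhang [6] gave an inexact PDA (I-PDA) of this kind, with a tolerance $\eta\in[0,1)$ and a relaxation parameter $\rho\in(0,2)$. They proved linear convergence under a calmness condition, so that under this condition I-PDA retains the linear convergence of PDA. Further relative-error versions of PDA appear in [2, 11], and the linear rate in [11] again rests on metric subregularity, that is, on calmness of the inverse mapping.

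These linear rates are derived for the exact and the inexact method separately, from a common hypothesis [6, 9, 11]. The closest results we know of that connect the two methods are the converse theorems of Luke, Teboulle and Thao [10] and of X. Jiang [7, Theorem 4.1]. By the latter, if PDA halves the distance to the solution set within $n$ steps from every point near a solution, then an error bound holds with a modulus of order $n$. The analysis of [6] then halves the distance for I-PDA within $\mathcal O(n^2)$ steps. This route leaves two questions. Firstly, is the squaring of the iteration count real? Secondly, what does I-PDA inherit when PDA is fast on a problem that is not calm?

We answer both. Let $N_0(\epsilon)$ be the number of iterations that PDA needs, on a given problem, to come within distance $\epsilon$ of the solution set from every point of a unit ball around a solution.

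- On every problem, I-PDA needs at most $C\sum_{j\ge0}N_0(\epsilon\delta^{-j}/2)$ iterations, where $C$ and $\delta<1$ depend only on $\eta$ and $\rho$ (Theorem 1). There is no squaring, polynomial rates are inherited, and a linear rate yields $\exp(-c\sqrt k)$. A bound of the same form limits what favorable errors can gain.
- For $\rho=1$ and $\eta\le1/2$, this bound is attained up to an absolute constant by polyhedral problems (Theorem 2). This gives the exact worst-case order, in both $\epsilon$ and $\eta$, of what remains of a linear rate (Corollary 2).
- Linear convergence can be lost on a single problem with $\mathcal X=\mathcal Y=\mathbf R$ and $\tau\sigma L^2=1/2$, for $\rho=1$ and all $\eta>0$ at once (Theorem 3). PDA converges Q-linearly from every point, yet I-PDA can be slower than any prescribed rate along a subsequence. Even if PDA is uniformly R-linear on the ball, I-PDA can be as slow as $\exp(-C\sqrt{k\log k})$.

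The errors in our lower bounds are chosen adversarially within the criterion of [6]. The bounds therefore concern that criterion, and not a particular inner solver.

Comparing two proximal sequences at equal accumulated step size is an idea of Kobayashi [8]. Estimates through piecewise linear interpolants are standard in a posteriori error analysis [12], and qualitative convergence properties can be transferred by the theory of almost-orbits [1]. What we add is a bound on the deviation in terms of the progress that one of the two sequences has actually made.

Section 2 states I-PDA and defines the iteration counts. Section 3 proves the transfer theorem. Sections 4 and 5 contain the polyhedral and the scalar constructions, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations and the algorithm

Write $u=(x,y)$ and

$$G=\begin{pmatrix}\frac1\tau I&-K^*\\-K&\frac1\sigma I\end{pmatrix},\qquad H=\Big(\frac1\sigma I-\tau KK^*\Big)^{-1},\qquad F(u)=\begin{pmatrix}\partial f(x)+K^*y\\ \partial g(y)-Kx\end{pmatrix}.$$

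The operators $G$ and $H$ are positive definite, $F$ is monotone, and $\widehat{\mathcal U}=F^{-1}(0)$ is the solution set. **On $\mathcal X\times\mathcal Y$, all inner products and norms are those induced by $G$.** We put $D(u)=\mathrm{dist}(u,\widehat{\mathcal U})$ and $\|e\|_H^2=\langle e,He\rangle$. The calmness condition of [6] requires that, near a solution, $D(u)$ be at most a constant times the norm of

$$R(u)=\big(x-\mathrm{prox}_f(x-K^*y),\ y-\mathrm{prox}_g(y+Kx)\big).$$

**Algorithm 1** (I-PDA [6], without its stopping test). Given $u^k$, perform the following steps.

1. Compute $\tilde x^k=\mathrm{prox}_{\tau f}(x^k-\tau K^*y^k)$.
2. Take $\tilde y^k=\mathrm{prox}_{\sigma g}\big(y^k+\sigma K(2\tilde x^k-x^k)+\sigma e^k\big)$, where $e^k$ is any vector such that $q^k:=u^k-\tilde u^k$ satisfies
$$\|e^k\|_H\le\eta\|q^k\|. \tag{3}$$
3. Set $d^k=q^k+(\tau K^*He^k,He^k)$, $\ \alpha_k=\langle q^k,d^k\rangle/\|d^k\|^2$ and $u^{k+1}=u^k-\rho\alpha_kd^k$.

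If $d^k=0$, we set $\alpha_k=1$. Any resulting sequence is called an *$(\eta,\rho)$-run*. A step with $e^k=0$ and $\rho=1$ is a step of (2), and we call it *exact*.

The substitution $x=\sqrt\tau\,x'$, $y=\sqrt\sigma\,y'$ maps runs isometrically to runs with unit step sizes for a rescaled problem, and it preserves $\tau\sigma L^2$. An example for one pair of step sizes thus gives an example for every pair.

The next lemma collects facts familiar from [6, 15]. Throughout, $\mu:=(2-\rho)(1-\eta)$.

**Lemma 1** *Every $(\eta,\rho)$-run satisfies $Gd^k\in F(\tilde u^k)$, $\ \|d^k-q^k\|\le\eta\|q^k\|$ and*

$$\frac1{1+\eta}\le\alpha_k\le\frac1{1-\eta}. \tag{4}$$

*Moreover, for every $\hat u\in\widehat{\mathcal U}$,*

$$\|u^k-\hat u\|^2-\|u^{k+1}-\hat u\|^2\ \ge\ \rho(2-\rho)\alpha_k^2\|d^k\|^2\ \ge\ \mu\rho\alpha_k\|q^k\|^2. \tag{5}$$

*The same lower bounds hold for $D(u^k)^2-D(u^{k+1})^2$.*

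*Proof* We omit $k$. The optimality conditions of steps 1 and 2 say that $Gq+(0,e)\in F(\tilde u)$. Since $G(d-q)=(0,e)$, we get $Gd\in F(\tilde u)$ and $\|d-q\|=\|e\|_H\le\eta\|q\|$. In particular, $d=0$ forces $q=0$, and this case is trivial.

Otherwise, $(1-\eta)\|q\|\le\|d\|\le(1+\eta)\|q\|$. This gives the upper bound in (4), and also

$$2\langle q,d\rangle\ge\|d\|^2+(1-\eta^2)\|q\|^2\ge\frac2{1+\eta}\|d\|^2,$$

which is the lower bound. By monotonicity, $\langle d,\tilde u-\hat u\rangle\ge0$, that is,

$$\langle d,u-\hat u\rangle\ge\alpha\|d\|^2. \tag{6}$$

Expanding $\|u-\rho\alpha d-\hat u\|^2$ proves the first inequality in (5). The second follows from $\alpha\|d\|^2=\langle q,d\rangle\ge(1-\eta)\|q\|^2$. For the last claim, take $\hat u$ nearest to $u^k$. □

### 2.2 Iteration counts of a problem

Let $\mathcal B$ be the closed unit ball around a fixed solution. Other radii reduce to this case by scaling. By (5), no run leaves $\mathcal B$, and $D$ is nonincreasing along every run. For $\epsilon>0$ we define three nonincreasing functions with values in $\{0,1,\dots,\infty\}$:

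- $\overline N_{\eta,\rho}(\epsilon)$ is the least $k$ such that, from every $u^0\in\mathcal B$, *every* $(\eta,\rho)$-run has $D(u^k)\le\epsilon$.
- $\underline N_{\eta,\rho}(\epsilon)$ is the least $k$ such that, from every $u^0\in\mathcal B$, *some* $(\eta,\rho)$-run has $D(u^k)\le\epsilon$.
- $N_0(\epsilon):=\overline N_{0,1}(\epsilon)=\underline N_{0,1}(\epsilon)$ is the count for PDA.

All three vanish for $\epsilon\ge1$.

## 3 Transfer of convergence rates

The key lemma says that a run which makes little progress cannot fall far behind another run from the same point. Primes mark the quantities that belong to the second run.

**Lemma 2** *Let $\{u^k\}$ be an $(\eta,\rho)$-run and $\{z^k\}$ an $(\eta',\rho')$-run with $z^0=u^0$. Put $M=\big\lceil\frac{2\rho'}{\rho(1-\eta')}\big\rceil$. Then, for all $n\ge0$ and $k\ge Mn$,*

$$D(u^k)\le D(z^n)+\frac6{\sqrt{\mu\mu'}}\sqrt{D(u^0)^2-D(u^k)^2}.$$

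*Proof* We may assume $n\ge1$. Let $t_0=0$ and $t_{i+1}=t_i+\rho\alpha_i$. For $t=t_i+s$ with $0\le s<\rho\alpha_i$, define

$$U(t)=u^i-sd^i,\qquad d(t)=d^i,\qquad q(t)=q^i,\qquad a(t)=U(t)-\tilde u^i=q^i-sd^i.$$

The path $U$ is continuous and piecewise linear. Since $s\le2\alpha_i$, we have

$$\|a(t)\|^2=\|q^i\|^2-s(2\alpha_i-s)\|d^i\|^2\le\|q^i\|^2,\qquad \int_{t_i}^{t_i+s}\langle d,a\rangle\,dt=s\Big(\alpha_i-\frac s2\Big)\|d^i\|^2\ge0. \tag{7}$$

Over a complete step, the second inequality in (5) shows that this integral is at least $\frac\mu2\int_{t_i}^{t_{i+1}}\|q\|^2dt$.

Define $t_i'$, $Z$, $d'$, $q'$ and $a'$ in the same way for the second run. By Lemma 1 and the monotonicity of $F$, for almost every $t$,

$$\frac12\frac{\mathrm d}{\mathrm dt}\|U-Z\|^2=-\langle d-d',U-Z\rangle\le-\langle d-d',a-a'\rangle. \tag{8}$$

Let $T=t_n'$, $\ Q^2=\int_0^T\|q\|^2dt$ and $Q'^2=\int_0^T\|q'\|^2dt$. By (7),

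$$\langle d,a'\rangle+\langle d',a\rangle\le4\|q\|\|q'\|,\qquad\int_0^T\langle d,a\rangle\,dt\ge0,\qquad\int_0^T\langle d',a'\rangle\,dt\ge\frac{\mu'}2Q'^2.$$

Integrating (8) therefore gives

$$\|U(T)-z^n\|^2\le-\mu'Q'^2+8QQ'\le16Q^2/\mu'.$$

Let $l$ be the least index with $t_l\ge T$. By (4), $t_k\ge\rho k/2\ge\rho'n/(1-\eta')\ge T$, so $l\le k$. Put $\Delta=D(u^0)^2-D(u^k)^2$. Lemma 1 yields $Q^2\le\Delta/\mu$ and, since $\mu'\le2$,

$$\|u^l-U(T)\|^2\le\|u^l-u^{l-1}\|^2\le\frac\rho{2-\rho}\Delta\le\frac{4\Delta}{\mu\mu'}.$$

Hence $\|u^l-z^n\|\le6\sqrt{\Delta/(\mu\mu')}$. The claim follows because $D(u^k)\le D(u^l)$. □

For a small tolerance, the two lags in (8) nearly cancel.

**Lemma 3** *Let $\eta\le1/100$, let $\{u^k\}$ be an $(\eta,1)$-run, and let $\{z^k\}$ be generated by PDA from $z^0=u^0$. Then, for $k\ge2n$,*

$$D(u^k)\le D(z^n)+3\sqrt\eta\,D(u^0).$$

*Proof* We keep the notation of the previous proof, so that $T=n\ge1$. Let $\phi(t)=t_{i+1}-t$ on $[t_i,t_{i+1})$, and let $\psi(t)=\lfloor t\rfloor+1-t$. Then $a'=\psi d'$ and $a=\phi d+v$, where $v=q^i-\alpha_id^i$ is orthogonal to $d^i$ and $\|v\|\le\|q^i-d^i\|\le\eta\|q^i\|$. Using $2\langle d,d'\rangle\le\|d\|^2+\|d'\|^2$ in (8), we obtain

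$$\frac{\mathrm d}{\mathrm dt}\|U-Z\|^2\le(\psi-\phi)\|d\|^2+(\phi-\psi)\|d'\|^2+2\eta\|d'\|\|q\|. \tag{9}$$

On a complete step $[t_i,t_{i+1})$, the vector $d$ is constant, and by (4),

$$\int(\psi-\phi)\,dt\le\frac12+(\alpha_i-1)_+-\frac{\alpha_i^2}2\le(1-\alpha_i)_+\le\eta\alpha_i.$$

On a final incomplete step $[t_i,n)$, we have $\psi(t)\le n-t\le\phi(t)$.

On $[i,i+1)$, the vector $d'=q'$ is constant. Two distinct times at which $\phi$ takes the same value are at least $1/(1+\eta)$ apart. So on an initial subinterval of that length, $\phi$ is injective, has slope $-1$ between its jumps, and takes values in $[0,1/(1-\eta)]$. Its integral there is at most $\frac12(1-\eta)^{-2}$. Adding the rest of the interval gives

$$\int_i^{i+1}(\phi-\psi)\,dt\le\frac1{2(1-\eta)^2}+\frac\eta{1-\eta^2}-\frac12\le3\eta.$$

By Lemma 1, $Q^2\le D(u^0)^2/(1-\eta)$ and $Q'\le D(u^0)$. Integrating (9), we find

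$$\|U(n)-z^n\|^2\le\eta(1+\eta)^2Q^2+3\eta Q'^2+2\eta QQ'\le9\eta D(u^0)^2.$$

Finally, $U(n)-u^l$ is a nonnegative multiple of $d^{l-1}$, and (6) gives $\langle d^{l-1},u^l-\hat u\rangle\ge0$ for every solution $\hat u$. Thus $D(u^k)\le D(u^l)\le D(U(n))$. □

**Theorem 1** *For every problem (1) and every $\epsilon>0$, the following properties hold.*

*(i) Let $\eta,\eta'\in[0,1)$ and $\rho,\rho'\in(0,2)$. With $M$ as in Lemma 2 and $\delta=(1+\mu\mu'/144)^{-1/2}$,*

$$\overline N_{\eta,\rho}(\epsilon)\le M\sum_{j\ge0}\underline N_{\eta',\rho'}\big(\epsilon\delta^{-j}/2\big). \tag{10}$$

*(ii) Let $\delta_\eta=6\sqrt\eta$ for $0<\eta\le1/100$, and $\delta_\eta=(1+(1-\eta)/144)^{-1/2}$ for $1/100<\eta<1$. Then*

$$\overline N_{\eta,1}(\epsilon)\le2\sum_{j\ge0}N_0\big(\epsilon\delta_\eta^{-j}/2\big). \tag{11}$$

*Proof* (i) Put $\epsilon_j=\epsilon\delta^{-j}$, and assume that the sum is finite. Suppose that a run has $u^k\in\mathcal B$ and $D(u^k)\le\epsilon_{j+1}$. Let $n=\underline N_{\eta',\rho'}(\epsilon_j/2)$, and choose an $(\eta',\rho')$-run from $u^k$ with $D(z^n)\le\epsilon_j/2$. If $D(u^{k+Mn})>\epsilon_j$, then Lemma 2 gives

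$$\epsilon_j<\frac{\epsilon_j}2+\frac6{\sqrt{\mu\mu'}}\,\epsilon_j\sqrt{\delta^{-2}-1}=\epsilon_j,$$

which is impossible. So $Mn$ steps lead from level $\epsilon_{j+1}$ to level $\epsilon_j$. Starting from a level $\epsilon_J\ge1$ and summing proves (10).

(ii) For $\eta>1/100$, this is a case of (i). For $\eta\le1/100$, repeat the argument with $\delta=\delta_\eta$, using Lemma 3 and $\epsilon_j/2+3\sqrt\eta\,\epsilon_{j+1}=\epsilon_j$. □

Taking $(\eta',\rho')=(0,1)$ in (10) bounds the harm done by the worst errors. Taking $(\eta,\rho)=(0,1)$ bounds the gain from the best ones.

**Corollary 1** *Fix $\eta\in[0,1)$ and $\rho\in(0,2)$. There is a constant $C=C(\eta,\rho)$ for which the following properties hold on every problem.*

*(i) For $p>0$, if one of $N_0$, $\overline N_{\eta,\rho}$ and $\underline N_{\eta,\rho}$ is $\mathcal O(\epsilon^{-p})$, then so are the other two.*

*(ii) If PDA halves $D$ within $n$ steps from every point of $\mathcal B$, then every $(\eta,\rho)$-run in $\mathcal B$ halves $D$ within $Cn$ steps.*

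*(iii) Suppose that PDA is uniformly R-linear, in the sense that*

$$N_0(t)\le A\log_2(2/t)\qquad\text{for all }t\in(0,1). \tag{12}$$

*Then $\overline N_{\eta,\rho}(\epsilon)\le CA\log_2^2(2/\epsilon)$ for $\epsilon\in(0,1)$. Consequently, every run in $\mathcal B$ has $D(u^k)\le2^{1-\sqrt{k/(CA)}}$.*

*Proof* For (i), sum a geometric series in (10), and use $\underline N_{\eta,\rho}\le\overline N_{\eta,\rho}$. For (ii), $2n$ exact steps multiply $D$ by at most $1/4\le\delta/2$. The proof of Theorem 1 then gives $D(u^{k+2Mn})\le\delta D(u^k)$. For (iii), the sum in (10) has at most $1+\log(2/\epsilon)/\log(1/\delta)$ nonzero terms, and each is at most $A\log_2(4/\epsilon)$. □

For instance, [7] gives a semidefinite program without metric subregularity on which PDA has error $\mathcal O(k^{-1/2})$ uniformly on bounded sets. By (i), every run of I-PDA on it has that rate too.

## 4 A matching lower bound on polyhedral problems

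We use independent oscillators with geometrically decreasing amplitudes. PDA damps all of them simultaneously. Admissible errors let each oscillator excite the next, so that I-PDA damps them one after another.

Fix $\eta\in(0,1)$ and integers $10^7\le n_1\le\dots\le n_m$ with $n_{j+1}\le2n_j$. Put

$$\lambda=10^{-5}\eta,\qquad r_j=\lambda^j,\qquad\omega_j=n_j^{-1/2}.$$

Let $\mathcal X=\mathcal Y=\mathbf R^m$ and $\tau=\sigma=\rho=1$. With $\iota$ denoting an indicator function, define

$$K=\mathrm{diag}(\omega_1,\dots,\omega_m),\qquad f(v)=g(v)=\sum_{j=1}^m\Big(\omega_j^2r_j|v_j|+\iota_{[-r_j,r_j]}(v_j)\Big). \tag{13}$$

The blocks $u_j=(x_j,y_j)$ are mutually orthogonal. We identify pairs with complex numbers and write $\zeta_j=x_j+\mathrm iy_j$. Then

$$\sqrt{1-\omega_j}\,|\zeta_j|\le\|u_j\|\le|x_j|+|y_j|. \tag{14}$$

**Lemma 4** *Consider one block in one step, and omit both indices. If $|\zeta|\le r/2$ and $|e|\le r/4$, then, whether or not (3) holds,*

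$$|d+\mathrm i\omega\zeta-\omega e|\le4\omega^2r. \tag{15}$$

*If also $0\le\alpha\le2$, then the next value $\zeta^+$ satisfies*

$$|\zeta^+-\exp(\mathrm i\alpha\omega)\zeta+\alpha\omega e|\le9\omega^2r. \tag{16}$$

*Proof* Since $\omega<10^{-3}$, the proximal arguments $x-\omega y$ and $y+\omega(2\tilde x-x)+e$ both lie in $[-r,r]$. There the proximal map moves its argument by at most $\omega^2r$. Hence

$$q_x=\omega y+\xi_1,\qquad q_y=-\omega x+2\omega q_x-e+\xi_2,\qquad|\xi_1|,|\xi_2|\le\omega^2r.$$

With $H=(1-\omega^2)^{-1}=1+\omega^2H$, we obtain

$$d+\mathrm i\omega\zeta-\omega e=\xi_1+\omega^3He+\mathrm i\,(2\omega q_x+\xi_2+\omega^2He).$$

This proves (15), because $|q_x|\le(\frac12+\omega)\omega r$. Inequality (16) follows from $\zeta^+=\zeta-\alpha d$ and $|1+\mathrm i\alpha\omega-\exp(\mathrm i\alpha\omega)|\le2\omega^2$. □

**Theorem 2** *Problem (13) has the unique solution $0$, and the following properties hold.*

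*(i) Put $n_0=0$. From any starting point, the iterates of PDA satisfy $\|z^k\|\le3\lambda^{j+1}$ for $k>2n_j$ and $0\le j\le m$. Moreover, $z^k=0$ for $k>2n_m$.*

*(ii) For $1\le j\le m$,*

$$\overline N_{\eta,1}(\lambda^j/10)\ge\frac{n_1+\dots+n_j}{150}.$$

*(iii) If $\eta\le1/2$ and $\epsilon=\lambda^m/10$, the two sides of (11) differ by at most an absolute constant factor.*

*Proof* (i) This is the usual argument for finite termination under sharpness [4, 14], applied to each block. After one step, block $j$ lies in its box, so $\|z_j^1\|\le2r_j$. The inclusion $G(z^k-z^{k+1})\in F(z^{k+1})$ and (14) give

$$\langle z_j^k-z_j^{k+1},z_j^{k+1}\rangle\ge\omega_j^2r_j\big(|x_j^{k+1}|+|y_j^{k+1}|\big)\ge\frac{r_j}{n_j}\|z_j^{k+1}\|.$$

So either $z_j^{k+1}=0$ or $\|z_j^{k+1}\|\le\|z_j^k\|-r_j/n_j$. For $k>2n_j$, the first $j$ blocks therefore vanish, and the others have total norm at most $2\sum_{i>j}r_i\le3\lambda^{j+1}$. Solutions are the fixed points of PDA, so $0$ is the only one.

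(ii) We build a run in stages, starting from $\zeta_1=r_1/4$ with all other blocks zero. Every step will satisfy (3) with $\eta/2$ in place of $\eta$, so that $\alpha_k\in[2/3,2]$ by (4). Stage $j$ begins with

$$r_j/4\le|\zeta_j|\le3r_j/8,\qquad\zeta_i=0\quad(i>j). \tag{17}$$

It consists of $\ell=\lfloor n_j/144\rfloor\ge n_j/150$ exact steps. If $j<m$, these are followed by at most $\ell$ steps whose error is supported in block $j+1$. A zero block that receives no error remains zero.

*The error budget.* Block $j$ receives no error in stage $j$. By (16), $|\zeta_j|$ changes by at most $9r_j/n_j$ per step, so it stays in $[r_j/8,r_j/2]$ during the whole stage. Since $q_j=d_j$, (14) and (15) give

$$\|q\|\ge\sqrt{1-\omega_j}\,\big(\omega_jr_j/8-4\omega_j^2r_j\big)\ge\omega_jr_j/16,$$

whatever the error in block $j+1$ is.

Now write $\omega$, $r$ and $\zeta$ for the quantities of block $j+1$, and put $\gamma=600\,\omega r$. Then $\gamma\le r/4$. Any error of modulus at most $\gamma$ in this block satisfies

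$$\|e\|_H\le601\lambda\,\omega_jr_j\le\frac\eta2\|q\|,$$

as required.

*Exciting block $j+1$.* Number the steps after the exact ones by $k=0,1,\dots$, so that $\zeta^0=0$. Choose

$$\phi_0=0,\qquad e^k=-\gamma\cos\phi_k,\qquad\phi_{k+1}=\phi_k+\alpha_k\omega,$$

and end the stage as soon as $|\zeta^k|\ge r/4$. Suppose that this does not happen for any $k\le\ell$. By (16), the numbers $v_k=\mathrm{Re}\big(\exp(-\mathrm i\phi_k)\zeta^k\big)$ satisfy

$$v_{k+1}\ge v_k+\gamma(\phi_{k+1}-\phi_k)\cos\phi_k\cos\phi_{k+1}-9\omega^2r.$$

For $\phi\in[\phi_k,\phi_{k+1}]$ we have $\cos\phi_k\cos\phi_{k+1}\ge\cos^2\phi-2\omega$. Also, $\ell\omega^2\ge1/300$, so $\phi_\ell\ge\frac23\omega\ell\ge2$. Therefore

$$v_\ell\ge\gamma\Big(\frac{\phi_\ell}2-\frac14-2\omega\phi_\ell\Big)-9\ell\omega^2r\ge\frac{\gamma\phi_\ell}4-9\ell\omega^2r\ge91\,\ell\omega^2r>\frac r4,$$

a contradiction. One step changes $|\zeta|$ by at most $2\omega\gamma+9\omega^2r<r/8$. So the stage ends with (17) for $j+1$.

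At the end of the exact steps of stage $j$, at least $(n_1+\dots+n_j)/150$ steps have been taken. At that time $|\zeta_j|\ge r_j/8$, and hence $D(u)>r_j/10$ by (14). This proves (ii).

(iii) For $\eta\le1/2$, the numbers $\log(1/\delta_\eta)$, $\log(1/\eta)$ and $\log(1/\lambda)$ agree up to absolute constant factors. Thus $\delta_\eta^p\le\lambda$ for an absolute integer $p$. The monotonicity of $N_0$, together with (i) and (ii), gives

$$\sum_{j\ge0}N_0\Big(\frac{\epsilon\delta_\eta^{-j}}2\Big)\le p\sum_{j=0}^mN_0\Big(\frac{\lambda^j}{20}\Big)\le p\sum_{j=0}^m(2n_j+1)\le450\,p\,\overline N_{\eta,1}(\epsilon).\qquad\square$$

**Corollary 2** *Let $0<\eta\le1/2$, $A\ge10^7$ and $0<\epsilon\le10^{-6}\eta$. The supremum of $\overline N_{\eta,1}(\epsilon)$ over all problems that satisfy (12) is*

$$\Theta\left(A\,\frac{\log^2(1/\epsilon)}{\log(1/\eta)}\right),$$

*with absolute constants. This order is attained with polyhedral $f$ and $g$ in dimension $\mathcal O(\log(1/\epsilon)/\log(1/\eta))$.*

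*Proof* The sum in (11) has $\mathcal O(\log(1/\epsilon)/\log(1/\eta))$ nonzero terms, each at most $A\log_2(4/\epsilon)$. This is the upper bound.

For the lower bound, take (13) with

$$n_j=j\nu,\qquad\nu=\Big\lfloor\frac A3\log_2\frac1\lambda\Big\rfloor,\qquad m=\Big\lfloor\frac{\log(1/(10\epsilon))}{\log(1/\lambda)}\Big\rfloor\ge1.$$

By Theorem 2(i), $N_0(t)\le1$ for $t\ge3\lambda$. For $3\lambda^{j+1}\le t<3\lambda^j$ with $j\ge1$, it gives

$$N_0(t)\le2j\nu+1\le A\big(j\log_2(1/\lambda)-1\big)\le A\log_2(2/t).$$

So (12) holds. Theorem 2(ii) gives $\overline N_{\eta,1}(\epsilon)\ge\nu m^2/300$, which has the stated order. □

Each problem (13) is polyhedral, so I-PDA converges linearly on it by [6, Corollary 2]. Corollary 2 above shows that, even in this class, the constants of that linear rate cannot be bounded in terms of the R-linear constant $A$ of PDA.

## 5 Loss of linear convergence on a scalar problem

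We now give a single problem on which linear convergence is lost for every $\eta>0$. It has a sequence of slow regions that accumulate at the solution. After passing through one of them, PDA overshoots into a cone on which it is fast forever. One small error is enough to leave that cone.

### 5.1 The problem

Let $n_j\ge32$, $j\ge1$, be real numbers with $n_j\to\infty$. In this section we put

$$r_1=1,\qquad s_j=r_j/n_j,\qquad r_{j+1}=s_j/n_j.$$

Let $f$ be continuous on $(-\infty,s_1]$, equal to $x^2/2$ for $x\le0$, affine with slope $r_{j+1}$ on each $[s_{j+1},s_j]$, and equal to $+\infty$ for $x>s_1$. This function is closed and convex. Consider

$$\min_{x\in\mathbf R}\max_{y\in\mathbf R}\ f(x)-xy,\qquad\tau=1,\quad\sigma=\tfrac12,\quad\rho=1. \tag{18}$$

Since $\partial f(0)=\{0\}$, the unique solution is $0$. The map $P=\mathrm{prox}_f$ is given by

$$P(w)=\begin{cases}w/2,&w\le0,\\ w-r_{j+1},&s_{j+1}+r_{j+1}\le w\le s_j+r_{j+1},\\ s_j,&s_j+r_{j+1}\le w\le s_j+r_j,\end{cases}$$

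and by $P(w)=s_1$ for larger $w$. Both $P(w)$ and $w-P(w)$ are nondecreasing, and $0<P(w)\le w$ for $w>0$.

Put $w=x+y$. Then $\|u\|^2=w^2+y^2$ and $H=1$. An exact step reads

$$w^+=\frac{w+y}2=w-\frac x2,\qquad x^+=P(w),\qquad y^+=w^+-P(w). \tag{19}$$

If $w^0,\dots,w^{l-1}\le0$, then $l$ exact steps give

$$w^l=2^{-l}(w^0+ly^0),\qquad y^l=2^{-l}y^0. \tag{20}$$

In particular, PDA never leaves the cone $S=\{u\ne0: w\le0,\ y\le0\}$.

### 5.2 Exact and inexact trajectories

**Lemma 5** *Let $\vartheta\in[32r_{j+1},s_j]$ for some $j$, and let PDA start with $w^0\ge\vartheta$ and $x^0\ge0$. Then there is a first index $l$ with $w^l\le0$, and*

$$l\le5+3w^0/\vartheta,\qquad z^l\in S,\qquad\|z^l\|\ge\vartheta/8.$$

*Moreover, PDA enters $S$ from every nonzero starting point.*

*Proof* Put $h=\vartheta/32$. Since $\vartheta-P(\vartheta)=r_{j+1}\le h$, we have $P(w)\ge w-h$ on $[0,\vartheta]$, and $P(w)\ge31h$ for $w\ge\vartheta$.

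By (19), $w^k$ is nonincreasing until it becomes nonpositive. If $w^{k-1}\ge\vartheta$, then $w^{k+1}\le w^k-\vartheta/3$. So the first index $i$ with $w^i<\vartheta$ satisfies $i\le2+3w^0/\vartheta$, and $x^i=P(w^{i-1})\ge31h$.

Suppose that $w^i,\dots,w^{i+3}$ are all positive. Then (19) gives, in turn,

$$w^i>\frac{x^i}2>15h,\qquad w^{i+1}>\frac{P(w^i)}2>7h,\qquad w^{i+2}>\frac{P(w^{i+1})}2>3h.$$

On the other hand,

$$w^{i+2}=w^i-\frac{x^i}2-\frac{P(w^i)}2\le\frac{w^i+h-x^i}2<h.$$

This contradiction shows that $l\le i+3$. Since $x^l=P(w^{l-1})>0$, we have $y^l<0$, and so $z^l\in S$.

For $i\le k<l$, the step (19) differs by at most $h$ from the map $(w,y)\mapsto\frac12(w+y,\,y-w)$, which divides norms by $\sqrt2$. As $\|z^i\|\ge x^i/\sqrt2$ and there are at most three such steps,

$$\|z^l\|\ge31h/4-3h\ge\vartheta/8.$$

Finally, let $z^0\ne0$ be arbitrary. If $w^k\le0$ for all $k$, then $z^0\in S$ by (20). Otherwise some $w^a$ is positive, and so is $x^{a+1}$. Then either $w^{a+1}\le0$ and $z^{a+1}\in S$, or the first part applies from $z^{a+1}$ with $\vartheta=s_j$ for a large $j$. □

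**Lemma 6** *For every $\eta\in(0,1)$ there is a constant $\gamma>0$ with the following property. For every $u^0\ne0$, there are an $(\eta,1)$-run from $u^0$ and indices $k_{j_0}<k_{j_0+1}<\cdots$ such that*

$$\|u^{k_j}\|\ge\gamma r_j/2,\qquad k_j-k_{j-1}\ge\gamma n_j\qquad(j>j_0). \tag{21}$$

*Proof* Put $\beta=\eta/8$ and $\gamma=\beta\,2^{-4/\beta-5}$. Call a point *$j$-ready* if

$$(w,y)=-W(1,t)\qquad\text{with}\quad r_j/2\le W\le r_j,\quad0\le t\le\beta/8.$$

*Step 1: exact steps lead from any $u\in S$ with $\|u\|>2^{8/\beta}r_j$ to a $j$-ready point.* By (20), for $l\ge1$,

$$|w^l|\ge2^{-l}\|u\|,\qquad|y^l|\le|w^l|/l,\qquad|w^{l+1}|\ge|w^l|/2.$$

The first $l\ge1$ with $|w^l|\le r_j$ therefore exceeds $8/\beta$, and the point with this index is $j$-ready.

*Step 2: one inexact step leaves $S$.* At a $j$-ready point, take $e=-\beta W$. In the coordinates $(w,y)$, Algorithm 1 gives

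$$q=-\frac W2(1-t-\beta,\ t-\beta),\qquad d=-\frac W2(1-t-\beta,\ t+\beta).$$

Thus $\|q\|\ge W/4$ and $|e|\le\frac\eta2\|q\|$. So (3) holds, and $\alpha\in[2/3,2]$ by (4). The new point $u-\alpha d$ satisfies

$$-W\le w<0,\qquad\beta W/4\le y\le\beta W.$$

*Step 3: exact steps pass through the $j$th slow region.* By (20), $w$ first becomes positive after at most $4/\beta+1$ exact steps. At that time $0<w\le y$ and $2\gamma r_j\le y\le r_j$. One more exact step gives

$$\gamma r_j\le w\le r_j,\qquad0<x\le s_j. \tag{22}$$

Since $P\le s_j$ on $(0,r_j]$, each further exact step lowers $w$ by at most $s_j/2$ while $w$ is positive. After $\lfloor\gamma n_j\rfloor$ such steps, we still have $w\ge\gamma r_j/2$. Let $k_j$ be the index reached.

*Step 4: the cycle repeats.* Let $j$ be so large that $\gamma n_j\ge1$ and $n_j>2^{8/\beta+3}$. Lemma 5 applies to the point (22) with $\vartheta=s_j$. So the exact steps go on to enter $S$ with norm at least

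$$s_j/8=n_jr_{j+1}/8>2^{8/\beta}r_{j+1},$$

and Step 1 applies with $j+1$.

To start the construction, take exact steps from $u^0$ into $S$. Then choose $j_0$ so large that Step 1 applies with $j_0$ and Step 4 applies for all $j\ge j_0$. □

**Theorem 3** *Problem (18) has the following properties.*

*(i) For every choice of $\{n_j\}$, the calmness condition fails, but PDA satisfies $\|z^{k+1}\|/\|z^k\|\to1/2$ from every $z^0\ne0$.*

*(ii) Given positive numbers $\epsilon_k\to0$, one can choose $\{n_j\}$ so that, for every $\eta\in(0,1)$ and every $u^0\ne0$, some $(\eta,1)$-run from $u^0$ has*

$$\limsup_{k\to\infty}\|u^k\|/\epsilon_k=\infty.$$

*(iii) Let $n_j=32+\log_2(1/r_j)$. Then PDA satisfies $\|z^k\|\le2^{39-k/288}$ for all $z^0\in\mathcal B$ and all $k$. Nevertheless, for every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, from every $u^0\ne0$, some $(\eta,1)$-run has*

$$\|u^k\|\ge\exp\big(-C_\eta\sqrt{k\log k}\big)\qquad\text{for all large }k.$$

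*Proof* (i) At the points $(x,y)=(s_j,r_j)$, which tend to $0$, we have $R(u)=(0,s_j)$ and $D(u)\ge n_js_j$. So calmness fails. The limit follows from Lemma 5 and (20).

(ii) The number $r_j$ depends only on $n_1,\dots,n_{j-1}$. We may therefore choose $n_j\ge32+j$ so large that $\epsilon_k\le r_j/j$ for all $k\ge n_j/j$. For the run of Lemma 6 and all large $j$, we have $k_j\ge\gamma n_j\ge n_j/j$. Hence $\|u^{k_j}\|/\epsilon_{k_j}\ge\gamma j/2$.

(iii) Here $r_j=2^{32-n_j}$ and $n_{j+1}=n_j+2\log_2n_j$, so $n_j\to\infty$.

A trajectory of PDA from $\mathcal B$ has at most three phases, in which $w\le0$, then $w>0$, and then $z\in S$. We claim that after $l$ steps of any one phase, the norm is at most $2^{39-l/96}$. In the first and third phases this follows from (20), which gives the bound $(l+1)2^{-l}$.

Let the middle phase consist of the indices $a\le k<b$. Since the norm never exceeds one, we may assume $10\le l\le b-a$. Then $w^{a+1}$ lies in none of the intervals $[32r_{j+1},s_j]$, because Lemma 5 with $\vartheta=w^{a+1}$ would give $b-a\le9$. So $s_j<w^{a+1}<32r_j$ for some $j$, and Lemma 5 with $\vartheta=s_j$ gives $b-a\le6+96n_j$. Both $w^{a+2}$ and $x^{a+2}$ lie in $(0,w^{a+1}]$. Therefore

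$$\|z^{a+l}\|\le\|z^{a+2}\|\le64r_j=2^{38-n_j}\le2^{39-l/96},$$

which proves the claim. At least $k/3$ of the first $k$ steps belong to one phase, and the norm is nonincreasing. This gives the bound for PDA.

Now take the run of Lemma 6. Since $n_{i+1}^2-n_i^2\le6n_i\log_2n_i$, summing (21) shows that, for large $j$,

$$k_j\ge\frac{\gamma\,n_{j+1}^2}{12\log_2n_{j+1}}\ge n_{j+1}.$$

For $k_j\le k\le k_{j+1}$, it follows that $n_{j+1}^2\le12\gamma^{-1}k\log_2k$. Together with

$$\|u^k\|\ge\|u^{k_{j+1}}\|\ge\gamma r_{j+1}/2\ge\gamma2^{-n_{j+1}},$$

this completes the proof. □

Parts (i) and (iii) also mark a limit of the converse theorems in [7, 10], which assume a bound that is uniform and proportional to $D(z^0)$. Q-linear convergence from every point does not imply calmness, even when it comes with a uniform R-linear bound on a ball.

## 6 Conclusions

We have compared I-PDA with PDA on the same problem, without any regularity assumption. When iterations are counted uniformly over a ball, the count of I-PDA is bounded by a constant times the sum of the counts of PDA over a geometric sequence of accuracies. For $\rho=1$ and $\eta\le1/2$, polyhedral problems attain this bound up to an absolute constant. Polynomial rates thus survive relative errors, whereas a uniform R-linear rate guarantees only $\exp(-c\sqrt k)$. Linear convergence of PDA from each point separately guarantees no rate for I-PDA. In particular, the calmness hypothesis of [6] cannot be replaced by linear convergence of the exact method.

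Two questions remain open. In fixed dimension, the exponents in Corollary 1(iii) and Theorem 3(iii) differ by a factor $\sqrt{\log k}$. We also do not know the sharp dependence of Theorem 1 on $\rho$, or on $\eta$ as $\eta\to1$.

## References

1. Alvarez, F., Peypouquet, J.: Asymptotic almost-equivalence of Lipschitz evolution systems in Banach spaces. Nonlinear Anal. **73**, 3018–3033 (2010)
2. Alves, M.M., Lorenz, D.A., Naldi, E.: A general framework for inexact splitting algorithms with relative errors and applications to Chambolle-Pock and Davis-Yin methods. arXiv:2407.05893 (2024)
3. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
4. Ferris, M.C.: Finite termination of the proximal point algorithm. Math. Program. **50**, 359–366 (1991)
5. He, B.S., Yuan, X.M.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
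6. Jiang, F., Wu, Z., Cai, X., Zhang, H.: A first-order inexact primal-dual algorithm for a class of convex-concave saddle point problems. Numer. Algorithms (2021). https://doi.org/10.1007/s11075-021-01069-x
7. Jiang, X.: Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035 (2026)
8. Kobayashi, Y.: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan **27**, 640–665 (1975)
9. Leventhal, D.: Metric subregularity and the proximal point method. J. Math. Anal. Appl. **360**, 681–688 (2009)
10. Luke, D.R., Teboulle, M., Thao, N.H.: Necessary conditions for linear convergence of iterated expansive, set-valued mappings. Math. Program. **180**, 1–31 (2020)
11. Marcavillaca, R.T., Roldán, F.: Inexact warped resolvent iterations. arXiv:2606.15426 (2026)
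12. Nochetto, R.H., Savaré, G., Verdi, C.: A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Comm. Pure Appl. Math. **53**, 525–589 (2000)
13. Rasch, J., Chambolle, A.: Inexact first-order primal-dual algorithms. Comput. Optim. Appl. **76**, 381–430 (2020)
14. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
15. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70 (1999)
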